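\documentclass[12pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Trapping a saddle point in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of queries needed to find an $\epsilon$-stationary point of a smooth nonconvex-nonconcave min-max problem on the unit square. This problem contains planar minimization, whose complexity is $\Theta(\epsilon^{-1/2})$ by gradient flow trapping. It is contained in the planar Brouwer problem, whose complexity is $\Theta(\epsilon^{-1})$. We show that it is polynomially separated from both.

On one side, we give a deterministic algorithm which makes $O(\epsilon^{-3/4}\log(1/\epsilon))$ queries. It replaces the winding number of the gradient by that of a chord from a low point to a high point. On the other side, every randomized algorithm needs $\Omega(\epsilon^{-6/11}/\log^3(1/\epsilon))$ queries. Thus the rate of gradient flow trapping cannot be attained for zero-sum games, even when each player controls a single number. The exact exponent remains open.
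\end{abstract}

\section{Introduction}
Call a function \emph{smooth} if its gradient is $1$-Lipschitz. An $\epsilon$-stationary point of a smooth $f:[0,1]^2\to\R$ is an approximate fixed point of a projected gradient step. For a general Lipschitz map of the square, finding such a point takes $\Theta(1/\epsilon)$ queries \cite{HPV89,CD08}. Minimization is much easier. Vavasis \cite{Vav93} proved a lower bound of $\Omega(\epsilon^{-1/2})$ for deterministic algorithms. Bubeck and Mikulincer \cite{BM20} matched it, and extended it to randomized algorithms, in both cases up to logarithmic factors. Hollender and Zampetakis \cite{HZ23} then obtained $O(\epsilon^{-1/2})$. The method of \cite{BM20}, gradient flow trapping, rests on one observation: the gradient flow cannot leave a rectangle whose boundary is higher than the starting point. For minimization in higher fixed dimensions see \cite{OPW27}.

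Now suppose that one player minimizes $f(x,y)$ over $x$ while another maximizes it over $y$. A stationary point still exists, by Brouwer's theorem. But the dynamics of the two players can cycle, and a low point with a high boundary around it need not exist. The function $f$ is still available to the algorithm, so one may ask: \textbf{in the plane, is a zero-sum game as easy as minimization, or as hard as a general fixed point problem?}

In high dimension games behave like fixed point problems. This was shown by Daskalakis, Skoulakis and Zampetakis \cite{DSZ21} for coupled constraints. On the cube, Bernasconi and Castiglioni \cite{BC26} proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH26} proved an exponential query lower bound. The work closest to ours is that of Kalavasis, Patsilinakos, Skoulakis and Zampetakis \cite{KPSZ26}. For the square, they prove CLS-hardness and a deterministic lower bound of $\Omega(\epsilon^{-1/2})$ queries. We know of no earlier upper bound better than the generic $O(1/\epsilon)$.

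We show that the answer to the question is neither.

\subsection{Stationary points of a game}
Write $z=(x,y)$ and $V=(\partial_xf,-\partial_yf)$. Let $\mathcal N(z)$ be the outward normal cone of the square at $z$, and $\Pi$ the projection onto the square. The point $z$ is \emph{$\epsilon$-stationary} if
\[
\mathrm{dist}\big(-V(z),\mathcal N(z)\big)\le\epsilon .
\]
In the interior this says that $\|\nabla f(z)\|\le\epsilon$. One often asks instead for $\|z-\Pi(z-V(z))\|\le\epsilon$. Every $\epsilon$-stationary point satisfies this inequality, and the inequality makes $\Pi(z-V(z))$ a $2\epsilon$-stationary point. So the two problems are equivalent.

A query at $z$ returns $f(z)$ and $\nabla f(z)$. We count only queries, and allow arbitrary computation between them. All implicit constants are absolute.

\subsection{Complexity bounds}
\begin{theorem}\label{thm:upper}
There is a deterministic algorithm which, for every smooth $f:[0,1]^2\to\R$, finds an $\epsilon$-stationary point of $\min_x\max_yf$ with $O(\epsilon^{-3/4}\log(1/\epsilon))$ queries.
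\end{theorem}

The proof uses the game only to produce a nonzero winding number. It applies to other stationary points which are forced in this way, see Proposition \ref{prop:main}.

\begin{theorem}\label{thm:lower}
Suppose that a randomized algorithm makes at most $q$ queries and, for every smooth $f:[0,1]^2\to\R$, finds an $\epsilon$-stationary point of $\min_x\max_yf$ with probability at least $1/2$. Then
\[
q=\Omega\left(\frac{\epsilon^{-6/11}}{\log^3(1/\epsilon)}\right).
\]
\end{theorem}

Since $1/2<6/11$ and $3/4<1$, the complexities of minimization, min-max and fixed points in the plane are pairwise polynomially separated.

\subsection{Paper organization}
Section \ref{sec:basic} gives a certificate for the existence of a stationary point, and shows how to find one from it. Section \ref{sec:informal} explains informally how to obtain this certificate cheaply. Theorem \ref{thm:upper} is proved in Section \ref{sec:formal}. Section \ref{sec:LB} proves Theorem \ref{thm:lower} and can be read on its own. Section \ref{sec:open} lists open problems.

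\section{A local to global phenomenon for pairs of points}\label{sec:basic}
Let $G:\R^2\to\R$ be smooth. A \emph{pair path} is a continuous path $t\mapsto(p(t),q(t))$ with $p(t)\neq q(t)$. Its \emph{rotation} is the total signed angle swept by $q(t)-p(t)$. Its \emph{gap} is $\min_t\big(G(q(t))-G(p(t))\big)$.

We also need a version of the gradient flow which tolerates errors in the values of $G$. All squares are axis-aligned, and $kQ$ is the square $Q$ dilated by $k$ about its center. Let $Q$ have side $r$. An \emph{$\eta$-drain} of a continuous function $G$ on $Q$ is a homotopy $\Phi_t:Q\to4Q$, $t\in[0,1]$, with $\Phi_0z=z$ and
\begin{align}
G(\Phi_tz)+\|\Phi_tz-z\|&\le G(z)+\eta, \label{eq:D1}\\
G(\Phi_1z)&\le G(z)-r+\eta \label{eq:D2}
\end{align}
for all $t$ and $z$. This is an approximate form of the deformations of critical point theory, see \cite{DM94}. Inequality \eqref{eq:D1} is the reachability condition of \cite{BM20,HZ23}. Two facts are immediate.
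\begin{itemize}
\item[(F1)] If $G$ is smooth and $\|\nabla G\|\ge1$ on $4Q$, then the unit-speed gradient flow, run for time $r$, is a $0$-drain.
\item[(F2)] If $|G-\widetilde G|\le\alpha$ on $4Q$, then an $\eta$-drain of either function is an $(\eta+2\alpha)$-drain of the other.
\end{itemize}

The certificate is the following.

\begin{lemma}\label{lem:main}
Let $Q$ be a square of side $4h$, and let
\[
Z=\{(p,q)\in Q\times Q:\ G(p)-G(q)\le3h\}.
\]
Suppose that a closed pair path in $Z$ has nonzero rotation, has gap at least $h/20$, and is contractible as a loop in $Z$. Then at least one of $G$ and $-G$ has no $(h/50)$-drain on $Q$. In particular $4Q$ contains a point with $\|\nabla G\|<1$.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ and $\Psi$ are $(h/50)$-drains of $G$ and $-G$. For $(p,q)$ on the loop and every $t$,
\[
G(\Psi_tq)-G(\Phi_tp)\ge h/20-2h/50>0 .
\]
So $\Psi_tq\ne\Phi_tp$, and $\Psi_1q-\Phi_1p$ has the same rotation along the loop as $q-p$. For every $(p,q)\in Z$,
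\[
G(\Psi_1q)-G(\Phi_1p)\ge-3h+2(4h-h/50)>0 .
\]
Thus $(p,q)\mapsto\Psi_1q-\Phi_1p$ maps $Z$ continuously into $\R^2\setminus\{0\}$. The loop is contractible in $Z$, so its rotation is zero, a contradiction. The last claim follows from (F1).
\end{proof}

Drains on small squares can be assembled into a drain on a large one. For a square $Q$ of side $r$ and an integer $K\ge4$, tile $3Q$ by squares of side $r/(2K)$. Let $\mathcal Q$ be the family of the doubles of these tiles. Its members have side $r'=r/K$ and satisfy $4Q'\subset4Q$.

\begin{lemma}\label{lem:glue}
If $\eta'\le r'/64$ and $G$ has an $\eta'$-drain on every $Q'\in\mathcal Q$, then $G$ has a $64K\eta'$-drain on $Q$.
\end{lemma}

\begin{proof}
Split $\mathcal Q$ into four classes, each consisting of squares with disjoint interiors. For $Q'\in\mathcal Q$ with drain $\Phi$, take a continuous $\chi:Q'\to[0,1]$ which is $1$ on $\frac34Q'$ and $0$ on $\partial Q'$. Within one class, the maps $z\mapsto\Phi_{t\chi(z)}z$, extended by the identity, form a homotopy of the plane which satisfies \eqref{eq:D1} with error $\eta'$. A \emph{round} applies the four homotopies in succession. By the triangle inequality, the errors in \eqref{eq:D1} add up under composition.

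Let $z\in3Q$, so that $z\in\frac12Q'$ for some $Q'\in\mathcal Q$. Consider the moment in a round when the class of $Q'$ is about to be applied. If $z$ has moved by at least $r'/8$, then \eqref{eq:D1} already gives a decrease of $r'/8$, up to the errors. Otherwise the point lies in $\frac34Q'$, and \eqref{eq:D2} gives a decrease of $r'$, up to the errors. In both cases the round decreases $G$ by at least $r'/8-4\eta'\ge r'/16$.

Now apply $16K$ rounds to $z\in Q$. The point stays in $4Q$, and \eqref{eq:D1} holds with error $64K\eta'$. If the point is in $3Q$ at the start of every round, then $G$ decreases by at least $r$. Otherwise some round starts at distance at least $r$ from $z$. Applying \eqref{eq:D1} before and after that moment gives \eqref{eq:D2}.
\end{proof}

\begin{lemma}\label{lem:localize}
Under the hypothesis of Lemma \ref{lem:main}, with $h\ge1$, one can find a point with $\|\nabla G\|\le4$ using $O(h)$ queries.
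\end{lemma}

\begin{proof}
We run the procedure below for both $G$ and $-G$ and check the outputs, so we may assume that $G$ has no $(h/50)$-drain on $Q$. We maintain a square $Q$ of side $r$ and a number $\eta\le r$ such that $G$ has no $\eta$-drain on $Q$.

Put $K=256$ and $\eta'=\eta/(64K)$. Bilinear interpolation of a smooth function on a grid of mesh $\mu$ has error at most $\mu^2/4$. So $O(1+r^2/\eta)$ queries give a continuous $\widetilde G$ within $\eta'/8$ of $G$ on $4Q$. By Lemma \ref{lem:glue} and (F2), there is a $Q'\in\mathcal Q$ on which $\widetilde G$ has no $\frac34\eta'$-drain. Select any such square, which takes no queries. By (F2), $G$ has no $\frac12\eta'$-drain on it. Continue with $Q'$, $r/K$ and $\eta/(128K)$.

The ratio $r^2/\eta$ starts at $800h$ and is halved at each step. After $O(h)$ queries in total we have $r\le1$. By (F1) and smoothness, the center of the last square has $\|\nabla G\|\le1+2\sqrt2$.
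\end{proof}

\section{From Lemma \ref{lem:main} to an algorithm}\label{sec:informal}
This section is informal. Rescale so that the square has side $N\approx1/\epsilon$ and the goal is a gradient of constant size. The generic algorithm bisects the square and keeps a half around which the gradient winds. Following the gradient along a cut costs $N$ queries, since it can turn within a constant distance. Function values are cheaper: a net of mesh $\sqrt s$ determines them to precision $s$.

We therefore send two walkers along the cut, keep $q$ higher than $p$, and count the turns of the chord $q-p$. If the difference in height is about $h$, the walkers can ignore all oscillations smaller than $h$. They meet a difficulty only at a deep valley or a high peak, where they have to pass each other. At a valley, $p$ steps off the cut to a point slightly below the bottom of the valley, and waits there while $q$ goes by.

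A cut may cross $N/\sqrt h$ valleys, so these side steps must be cheap. Their two requirements need different precisions. The \emph{endpoint} must be below the bottom of the valley, say by $s$. This can be checked on a few lines within distance $O(s)$ of the cut, at cost $N/\sqrt s$. The \emph{path} to the endpoint only has to stay below $q$. This can be checked with a net of mesh $\sqrt h$ on a strip of width $O(s)$, at cost $Ns/h$. With $s=h^{2/3}$, all side steps along the cut together cost $N/h^{1/3}$.

Bisection ends with a box of side $h$ around which the chord turns, and Lemma \ref{lem:localize} finishes with $O(h)$ queries. The two costs balance at $h=N^{3/4}$.

\section{Trapping with two walkers}\label{sec:formal}
We first treat the problem without constraints.

\begin{proposition}\label{prop:main}
Let $n\ge16$ be a power of two and let $G:\R^2\to\R$ be smooth. Suppose that on the boundary of $[0,n^4]^2$ the field $\nabla G$ has norm at least $3n^3$ and nonzero winding number. Then $O(n^3)$ queries suffice to find a point with $\|\nabla G\|\le4$.
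\end{proposition}

Put $s=n^2$ and $h=n^3$. The squares of the lattice $s\Z^2$ are \emph{cells}, and the union of their boundaries is the \emph{skeleton}. The squares of $h\Z^2$ are \emph{boxes}, and their sides are \emph{edges}. Edges lie on the skeleton.

By \emph{descent} we mean the iteration $z\mapsto z-\nabla G(z)/\|\nabla G(z)\|$, stopped when $\|\nabla G(z)\|\le2$. By smoothness, $G$ decreases at rate at least $1$ along the resulting polygonal path. \emph{Ascent} is descent for $-G$. A point is \emph{stuck} if descent or ascent from it stops within $h$ steps. Whenever the algorithm discovers a stuck point, it runs both iterations and finishes with $O(h)$ queries. We leave this exit implicit.

The subroutine \emph{walk} has the following properties.
\begin{enumerate}
\item Given an edge $[u,v]$, it makes $O(n^2)$ queries and returns a pair path with positive gap, whose two points stay within $\ell_\infty$-distance $h$ of the edge. The path runs from $(p_u,q_u)$ to $(p_v,q_v)$, where the pair $(p_v,q_v)$ depends only on the vertex $v$.
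\item If the four paths around a box have nonzero total rotation, then after $O(n^3)$ further queries the hypothesis of Lemma \ref{lem:main} is established for the concentric square of side $4h$.
\end{enumerate}
Each edge is walked in one fixed direction, and its path is reversed when needed. We first deduce the proposition from these properties, and then construct the subroutine.

\subsection{Complexity analysis}
\begin{proof}[Proof of Proposition \ref{prop:main}]
Walk the $4n$ edges on the boundary of $[0,n^4]^2$. While $(p,q)$ follows the path of an edge, let a point $z$ run along that edge. The segment $[p,q]$ is within distance $3h$ of $z$, and $G(q)>G(p)$. By smoothness,
\[
\langle\nabla G(z),q-p\rangle>-3h\|q-p\| .
\]
Since $\|\nabla G(z)\|\ge3h$, the vectors $q-p$ and $\nabla G(z)$ never point in opposite directions. They therefore have the same winding number, and the total rotation is nonzero.

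Given a rectangle made of boxes with nonzero rotation, halve its longer side and walk the edges of the cut. Rotation is additive, so one of the halves has nonzero rotation. After $O(n)$ edges in total, hence $O(n^3)$ queries, a single box remains. Property 2 and Lemma \ref{lem:localize} complete the proof.
\end{proof}

\subsection{Hops and tethers}
To \emph{scan} a cell is to query a net of mesh $\sqrt s/10$ on its sides, including the corners, and a grid of mesh between $\sqrt h/20$ and $\sqrt h/10$ on the cell. This costs $O(\sqrt s+s^2/h)=O(n)$ queries. Define $\widehat G$ by linear interpolation on the skeleton and by bilinear interpolation off it. On scanned cells,
\begin{equation}\label{eq:err}
|\widehat G-G|\le s/100\ \text{ on the skeleton},\qquad|\widehat G-G|\le h/100\ \text{ everywhere}.
\end{equation}

For $z$ on the skeleton, fix a $3\times3$ block of cells $D(z)$ whose middle cell contains $z$. A \emph{hop} is a path in $D(z)$ from $z$ to a point $z'$ with the following two properties.
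\begin{itemize}
\item Along the path $G\le G(z)+h/10$, and at its points on the skeleton $G\le G(z)+s/10$.
\item Either $G(z')\le G(z)-h/4$ (a \emph{long} hop), or $z'$ is on the skeleton and $G(z')\le G(z)-s/2$ (a \emph{short} hop).
\end{itemize}

\begin{lemma}\label{lem:hop}
Once $D(z)$ is scanned, one can either produce a hop from $z$ or conclude that $z$ is stuck, with no further query.
\end{lemma}

\begin{proof}
Look for a path from $z$ in $D(z)$ on which $\widehat G\le\widehat G(z)+h/50$, with $\widehat G\le\widehat G(z)+s/50$ at points of the skeleton. Require its endpoint either to satisfy $\widehat G\le\widehat G(z)-h/2$, or to lie on the skeleton and satisfy $\widehat G\le\widehat G(z)-0.9s$. By \eqref{eq:err}, such a path is a long hop in the first case and a short hop in the second.

If $z$ is not stuck, follow descent from $z$ until it has length $h$ or reaches $\partial D(z)$. In the latter case it has length at least $s$. By \eqref{eq:err} this path meets all the requirements.
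\end{proof}

Fix a rule for selecting the hop from the scan of $D(z)$. The \emph{lower tether} with \emph{foot} $z$ consists of successive hops from $z$. It ends after the first long hop or after $n/2$ hops, whichever comes first. It costs $O(n^2)$ queries and stays within $\ell_\infty$-distance $h$ of $z$. The definition of a hop gives:
\begin{itemize}
\item[(T1)] $G\le G(z)+h/10$ on the whole tether.
\item[(T2)] $G\le G(z)-0.4s$ at the end of the first hop, and at all later points of the tether on the skeleton.
\item[(T3)] $G\le G(z)-h/4$ at the end of the tether.
\end{itemize}
\emph{Upper tethers} are the lower tethers of $-G$.

\subsection{Walking an edge}
Given an edge $[u,v]$, scan the $O(n)$ cells within distance $2s$ of it. This determines the first hop of every tether with foot on the edge. A \emph{window} is a closed subinterval $J$ of the edge. Let $m_J$ and $M_J$ be the minimum and maximum of $\widehat G$ on $J$, and call $M_J-m_J$ the \emph{height} of $J$.

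\begin{lemma}\label{lem:windows}
There is a finite sequence of windows from $\{u\}$ to $\{v\}$, all of height at most $2h$, with $O(1)$ of them marked, including the first and the last. Any two consecutive windows $J,J'$ are nested, and satisfy one of the following:
\begin{itemize}
\item[(i)] both are marked, and $|m_J-m_{J'}|,|M_J-M_{J'}|\le h/20$;
\item[(ii)] both have height at least $h$, and $|m_J-m_{J'}|,|M_J-M_{J'}|\le s/10$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the edge has height at most $h$. Grow $\{u\}$ continuously to $[u,v]$, then shrink it to $\{v\}$. Each of these monotone families can be divided into $20$ steps of type (i).

Otherwise split the edge into consecutive windows $J_1,\dots,J_k$, all of height $h$ except the last, which has height at most $h$. Grow $\{u\}$ to $J_1$ in $20$ steps of type (i). Then grow and shrink continuously through
\[
J_1,\quad J_1\cup J_2,\quad J_2,\quad\dots,\quad J_{k-1},\quad J_{k-1}\cup J_k,
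\]
and shrink the last window from the left until its height is $h$. All these windows have height in $[h,2h]$, and a fine enough discretization gives steps of type (ii). Finish with $20$ steps of type (i).
\end{proof}

For each window $J$ in the sequence, take the lower tether at a minimizer of $\widehat G$ on $J$, and the upper tether at a maximizer. If $J$ is marked, let $p_J$ and $q_J$ be the ends of these tethers. If not, let them be the ends of the first hops. Only $O(1)$ full tethers are needed, so the total cost is $O(n^2)$.

The pair passes from a window $J$ to the next one $J'$ in two moves. Let $I$ be the larger of the two windows. First $q$ waits at $q_J$, while $p$ goes back along its tether, along $I$, and out along the next tether to $p_{J'}$. Then $p$ waits, while $q$ goes to $q_{J'}$ in the same way. The resulting path is the output of \emph{walk}.

\begin{lemma}\label{lem:gap}
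This path has positive gap. Suppose that all its tethers have been computed in full, and slide every $p_J$ and $q_J$ along its tether to the end. This is a homotopy of pair paths with fixed endpoints, and the final path has gap at least $h/20$.
\end{lemma}

\begin{proof}
The two moves are symmetric, so consider the one in which $q$ waits at $q_J$. The foot of its tether has $G\ge M_J-s/100$.

Suppose first that $q_J$ is the end of its tether. By (T3), $G(q_J)\ge M_J-s/100+h/4$. By (T1), the whole route of $p$ has $G\le M_J+h/20+s/100+h/10$. The difference is at least $h/10-s/50\ge h/20$. This proves the claim about the final path, and covers all steps of type (i).

Now consider a step of type (ii). By (T1) and $m_J\le M_J-h$, both lower tethers have $G\le M_J-0.7h$, while the upper tether of $J$ has $G\ge M_J-0.2h$. On $I$ we have $G\le M_J+0.11s$. By (T2), the end of the first upper hop has $G\ge M_J+0.39s$, so the gap is positive. The same bound holds at every later point of the upper tether on the skeleton, so none of these points is in $I$. Hence $q_J$ avoids the route of $p$ throughout the sliding. The first and last windows are marked, so the endpoints do not move.
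\end{proof}

This proves Property 1. The next lemma proves Property 2.

\begin{lemma}
Suppose that the loop around a box has nonzero rotation. After $O(n^3)$ queries, either a stuck point is found, or the hypothesis of Lemma \ref{lem:main} holds for the concentric square $Q$ of side $4h$.
\end{lemma}

\begin{proof}
Scan the $O(n^2)$ cells of $Q$, and compute all tethers of the loop in full. By Lemma \ref{lem:gap} we obtain a loop in $Q\times Q$ with the same rotation and gap at least $h/20$. It remains to contract it in $Z$.

At any time, each of $p$ and $q$ lies on the current window $I$ or on a tether with foot in $I$. Pull each point back along its tether to the foot. Then move $q$ to $p$ along $I$. Both deformations are continuous around the loop. By (T1), throughout them
\[
G(p)-G(q)\le M_I-m_I+2(s/100+h/10)\le3h .
\]
The loop now lies on the diagonal of $Q\times Q$, which is a convex subset of $Z$.
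\end{proof}

\subsection{Removing the constraints}
We use the saddle envelope, see \cite{GLWM23}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Replace $f$ by the smooth function $N^2f(\cdot/N)$ on $[0,N]^2$, where $N$ is a large constant times $1/\epsilon$. It suffices to find an $O(1)$-stationary point. If a partial derivative at the center exceeds $N$ in absolute value, it has constant sign on the square. We then fix that variable at the appropriate endpoint, and solve for the other by binary search. So assume $\|\nabla f\|=O(N)$.

For $z=(x,y)\in\R^2$ put
\[
E(z)=\min_{x'\in[0,N]}\max_{y'\in[0,N]}\ f(x',y')+(x'-x)^2-(y'-y)^2 .
\]
The objective is strongly convex in $x'$ and strongly concave in $y'$. Its unique saddle point $z^*=(x^*,y^*)$ is the fixed point of the $\frac12$-contraction $w\mapsto\Pi(z-V(w)/2)$. Hence $z^*$ is $2$-Lipschitz in $z$. By the envelope theorem,
\[
\nabla E(z)=2(x-x^*,\,y^*-y),
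\]
which is $6$-Lipschitz. For $\|z\|=O(N)$, iterating the contraction $O(\log N)$ times gives $E(z)$ to within $1$. Consecutive iterates satisfy $2(z-w_{i+1})-V(w_i)\in\mathcal N(w_{i+1})$. Thus the same iteration yields a $(\|\nabla E(z)\|+1)$-stationary point of the game.

To obtain an exact oracle, fix such an approximation $\widehat E(v)$ for each $v\in\Z^2$, computed only when needed. Put $G_0(z)=\sum_v\widehat E(v)\beta(z-v)$, where $\beta$ is the centered tensor-product cubic B-spline. This scheme reproduces affine functions. At the $O(1)$ relevant points $v$, the value $\widehat E(v)$ is within $O(1)$ of the tangent plane of $E$ at $z$. Hence $\|\nabla G_0-\nabla E\|\le C_0$ and $\|\nabla^2G_0\|\le C_0$ for an absolute constant $C_0$. The function $G=G_0/C_0$ is smooth, and a query to it at a point of norm $O(N)$ costs $O(\log N)$ queries to $f$.

Take a power of two $n$ with $10N\le n^4<160N$, and the square of side $n^4$ centered at $(N/2,N/2)$. On its boundary the field $2(x-N/2,\,N/2-y)$ has norm at least $10N$ and winding number $-1$. It differs from $\nabla G_0$ by at most $2N+C_0$. For large $N$, Proposition \ref{prop:main} therefore applies, after a translation. It finds a point with $\|\nabla E\|\le5C_0$ using $O(N^{3/4}\log N)$ queries to $f$.
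\end{proof}

\section{Lower bound for randomized algorithms}\label{sec:LB}
The hard instances for minimization in \cite{Vav93,BM20} hide a trough which leads to the solution. A trough of length $L$ reaches depth $L$, so smoothness forces it to have width $\sqrt L$. This limits how well it can be hidden.

A trough which leads to a saddle point may instead rise as it goes. We let it run along one of many parallel valleys, where it gradually becomes shallower. Before it disappears, it crosses to the next valley, whose floor is higher, and so regains its depth. The trough can then be much thinner than $\sqrt L$. Each crossing is a large modification of the function, but it takes place at a single hidden location.

We build this landscape on a long strip, fold the strip into a square, and then choose the route at random.

\subsection{A landscape on a strip}
Let $S(\xi)=6\xi^5-15\xi^4+10\xi^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and satisfies $S'\ge\min(S,1-S)$. For an interval $I=[\alpha,\beta]$ put $S_I(u)=S\big((u-\alpha)/(\beta-\alpha)\big)$. A \emph{step} is a term $\pm bS_I(u)$ with $b\ge0$.

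Let $\lambda$ be a large integer, and set
\[
\delta=\lambda^3,\qquad g=16\lambda\delta,\qquad m=\lambda^2,\qquad M=\lambda m,\qquad W=8(m+2)\delta .
\]
The strip has coordinates $(t,u)$, and we call $t$ time. For $j\ge0$ let
\[
L_j=[4j\delta,(4j+1)\delta],\qquad R_j=[(4j+2)\delta,(4j+3)\delta],\qquad H_j=(2m+2-j)g .
\]
The background is
\[
F_0(t,u)=t+\delta^2-(\delta^2+2t)S_{L_0}(u)-\sum_{j=1}^{2m+1}H_j\big(S_{L_j}(u)-S_{R_j}(u)\big).
\]
Thus $\partial_tF_0=1$ for $u\le0$, and $\partial_tF_0=-1$ for $u\ge\delta$. The $j$th summand is \emph{valley} $j$. Its floor, between $L_j$ and $R_j$, is divided into $\lambda$ \emph{lanes} of width $\lambda^2$. The \emph{trough} is an additional term
\[
-a(t)\big(S_I(u)-S_{I'}(u)\big),
\]
where $I$ and $I'$ are the left and right halves of a lane. At time $0$ it is in the first lane of valley $1$, and $a(0)=2g$. The depth $a$ always decreases at rate $2$, in addition to the changes described below.

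Time from $0$ on is divided into \emph{stages} of length $\delta$. Eight stages form a \emph{block}, and $\lambda$ blocks form an \emph{epoch}. There are $m$ epochs, hence $M$ blocks. An \emph{itinerary} $\omega$ specifies for each block $i$ a pair $\omega_i=(\ell_i,k_i)$, where $\ell_i\in\{1,\dots,\lambda\}$ is a lane and $k_i\in\{0,1,2\}$ is a number of crossings. Exactly one block in each epoch has $k_i\ne0$.

We now define a function $F_\omega$. In a stage starting at time $t'$, every change of a height or of an endpoint is linear in $S((t-t')/\delta)$. Block $i$ proceeds as follows.
\begin{itemize}
\item In stage 1 the trough is translated to lane $\ell_i$ of its valley.
\item If $k_i\ge1$, it crosses to the next valley in stages 2--4, which adds $g$ to its depth.
\item If $k_i=2$, it crosses again in stages 5--7, and its depth is reduced by $g$ in stage 8.
\end{itemize}
In unused stages the trough stays in its lane. An epoch has length $g/2$, so $a=2g$ at the start of each epoch, and $g\le a\le4g$ throughout.

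A crossing from valley $j$ to valley $j+1$ has three stages.
\begin{enumerate}
\item \emph{Remove the ridge.} The nonnegative term $H_{j+1}(S_{R_j}-S_{L_{j+1}})$ is scaled down to zero. Since $H_j=H_{j+1}+g$, what remains of the two valleys and the trough is
\[
-H_{j+1}S_{L_j}-gS_{L_j}-aS_I+aS_{I'}+gS_{R_j}+H_{j+1}S_{R_{j+1}} .
\]
\item \emph{Move the steps.} The first of these six steps is moved to $L_{j+1}$. The second and third are moved to the left half of lane $\ell_i$ of valley $j+1$. The fourth and fifth are moved to its right half. The sixth stays in place. The result is valley $j+1$ with a trough of depth $a+g$.
\item \emph{Restore the valley.} The term $-H_j(S_{L_j}-S_{R_j})$ is scaled up from zero.
\end{enumerate}
In the second stage all down-steps stay to the left of all up-steps, because this holds at both ends of the linear motion. The last block has a ninth stage, in which the trough is scaled down to zero. Let $t_1=O(\lambda^6)$ be the time at which it ends.

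It remains to close the two ends of the strip. Let $K$ be a large absolute constant, and define two nonnegative ramps
\[
\rho_1(u)=K\delta\int_u^\infty\big(1-S_{[49\delta/8,\,25\delta/4]}\big),\qquad
\rho_2(u)=K\delta\int_{-\infty}^uS_{[3\delta/4,\,7\delta/8]} .
\]
For $t\ge t_1$ let $F_\omega=F_0-S((t-t_1)/W)\rho_2$. For $t\le0$ we use $F_0$ plus the initial trough, with $a=2g-2t$, modified in two ways. First, going backward from time $0$ to time $-\delta$, we move the steps on $L_0$ and $I$ to $L_1$, and the step on $I'$ to $R_1$. They stay there at earlier times. Second, with $t_0=-\delta-W$, we subtract $\big(1-S((t-t_0)/W)\big)\rho_1$.

The \emph{trace} $T_i(\omega)$ is the following closed set of points with $t$ in block $i$. If $k_i=0$, it is the set swept by $I\cup I'$. Otherwise it is the rectangle $4j\delta\le u\le(4j+11)\delta$, where $j$ is the valley of the trough at the start of the block.

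\begin{lemma}\label{lem:strip}
Let $t_1+W\le t_2=O(\lambda^6)$. On $[t_0,t_2]\times[-3W,3W]$ the following hold.
\begin{enumerate}
\item $F_\omega$ is $C^2$, with $|F_\omega|=O(\delta W)$, $\|\nabla F_\omega\|=O(\delta)$ and $\|\nabla^2F_\omega\|=O(1)$.
\item If $\omega$ and $\omega'$ agree in the first $\tau$ blocks, then $F_\omega=F_{\omega'}$ outside $\bigcup_{i>\tau}\big(T_i(\omega)\cup T_i(\omega')\big)$.
\item $\|\nabla F_\omega\|=\Omega(1)$ outside $T_M(\omega)$, and $|\partial_tF_\omega|\ge1$ for $|u|\ge W$.
\item At time $t_0$ we have $\partial_uF_\omega\ge1$ for $u\le27\delta/4$, and $\partial_tF_\omega\le-1/2$ for $u\ge27\delta/4$. At time $t_2$ we have $\partial_tF_\omega\ge1/2$ for $u\le\delta/4$, and $\partial_uF_\omega\le-1$ for $u\ge\delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} A step $\pm bS_J$ either has $|J|=\delta$ and $b=O(\delta^2)$, or has $\lambda^2/2\le|J|\le\delta$ and $b=O(\lambda^4)$. In both cases $b=O(|J|^2)$, $b'=O(|J|)$ and $b''=O(1)$. The endpoints have speed $O(1)$ and acceleration $O(1/\delta)$. So each step has Hessian $O(1)$ and gradient $O(\delta)$. Only $O(1)$ steps overlap at any point, and only $O(1)$ change at any time. The ramps have size $O(\delta W)$, slope $O(\delta)$ and second derivative $O(1)$, and they are switched over a time $W$. Without the ramps, $|F_\omega|=O(\delta^2)$. The stages join in a $C^2$ way because $S'$ and $S''$ vanish at $0$ and $1$.

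\emph{2.} In block $i$ the function depends only on $\omega_1,\dots,\omega_i$, and equals $F_0$ outside $T_i(\omega)$. The two ends do not depend on $\omega$.

\emph{3.} We first treat the places where a sign can be read off directly. Where a ridge is being removed or a valley restored, the trough is absent and $\partial_tF_\omega\le-1$. For $t\ge t_1$ and $u\ge3\delta/4$, we have $\partial_tF_\omega\le1-2S(3/4)\le-1/2$. For $t\le-\delta$ the three down-steps on $L_1$ have constant total height. So for $u\le25\delta/4$,
\[
\partial_tF_\omega\ge1-2S_{R_1}(u)\ge1-2S(1/4)\ge1/2 .
\]

Near any other point outside $T_M(\omega)$ we can write
\[
F_\omega=t+\delta^2+\sum_k\sigma_kb_k(t)S_{J_k(t)}(u),\qquad\sigma_k=\pm1,
\]
after dropping terms which vanish identically near the point. Here $|b_k'|\le b_k/|J_k|$, and the steps whose intervals contain $u$ in their interior all have the same sign. Therefore
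\[
|\partial_uF_\omega|=\sum_kb_kS_{J_k}'(u)\ge\sum_k|b_k'|\min\big(S_{J_k}(u),1-S_{J_k}(u)\big).
\]
The equality shows that the motion of the endpoints contributes $O(|\partial_uF_\omega|)$ to $\partial_tF_\omega$. The inequality lets us round each $S_{J_k}(u)$ to the nearest $e_k\in\{0,1\}$. Thus
\[
\partial_tF_\omega=1+\sum_k\sigma_kb_k'e_k+O(|\partial_uF_\omega|).
\]
Outside stage 8 of a block, every $b_k'$ is $0$ or $\pm2$, so the main term is an odd integer. In stage 8 it is $\pm1$ or $-1-a'$, and $-1-a'\ge1$. Hence $\|\nabla F_\omega\|=\Omega(1)$. Finally, $\partial_tF_\omega\ge1$ for $u\le-W$ and $\partial_tF_\omega\le-1$ for $u\ge W$.

\emph{4.} The steps have total slope $O(\delta)$, which a ramp of slope $K\delta$ dominates. At time $t_0$ this gives $\partial_uF_\omega\ge1$ for $u\le49\delta/8$. On $[49\delta/8,27\delta/4]$ the up-steps on $R_1=[6\delta,7\delta]$ have total slope $\Omega(\delta)$, and the ramp contributes with the same sign. Beyond that, $\partial_tF_\omega\le1-2S(3/4)$. At time $t_2$ the ramp dominates for $u\ge7\delta/8$, the down-step on $L_0$ is steep on $[\delta/4,7\delta/8]$, and $\partial_tF_\omega\ge1-2S(1/4)$ for $u\le\delta/4$.
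\end{proof}

\subsection{Folding the strip into a square}
The strip has length $\Theta(\lambda^6)$ and width $\Theta(\lambda^5)$. We fold it into $[0,N]^2$, with $N=\Theta(\lambda^{11/2})$, along a curve $\Gamma$ from the left side to the right side. The curve consists of $\Theta(\sqrt\lambda)$ vertical segments of length $\Theta(N)$ at spacing $\Theta(W)$. They are joined, alternately at the top and at the bottom, by copies of one $C^\infty$ U-turn scaled by $W$. At each end a fixed quarter-turn, also scaled by $W$, leads to a horizontal segment. The tangent of $\Gamma$ never has a negative $x$-component.

Let $t\in[t_0,t_2]$ be arclength along $\Gamma$, and $u$ the signed distance to it, positive on the upper side. We choose the constants so that $t_2\ge t_1+W$, and so that the tube $|u|\le3W$ is embedded and meets the boundary of the square only in its two end segments. With wide enough turns, the coordinate map $(x,y)\mapsto(t,u)$ and its inverse have first derivatives $O(1)$ and second derivatives $O(1/W)$. Moreover $\partial_yu\ge0$. We identify the traces with their images in the tube.

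Let $\chi(u)=1-S(3|u|/W-4)$. Let $\sigma=1$ above $\Gamma$ and $\sigma=-1$ below it. Define
\[
f_\omega=\chi(u)F_\omega(t,u)-W^2S(|u|/W-1)-\sigma\,(1-\chi(u))\,y
\]
in the tube, and $f_\omega=-W^2-\sigma y$ outside it.

\begin{lemma}\label{lem:fold}
There are absolute constants $c,C>0$ such that $\|\nabla^2f_\omega\|\le C$, and every $c$-stationary point of $\min_x\max_yf_\omega$ on $[0,N]^2$ lies in $T_M(\omega)$.
\end{lemma}

\begin{proof}
The Hessian bound follows from part 1 of Lemma \ref{lem:strip} and the chain rule. For the second claim there are three regions.

Outside the tube, and for $|u|\ge5W/3$, we have $\sigma\partial_yf_\omega\le-1$, because $\partial_yu\ge0$. The maximizing player improves by moving down when above $\Gamma$, and up when below it. These moves are feasible, including on the top and bottom sides.

For $4W/3\le|u|\le5W/3$, the second term of $f_\omega$ has $u$-derivative of size $\Omega(W)$. The other terms have gradient $O(\delta+N/W)=o(W)$. On the left and right sides of the square $\partial_u=\partial_y$, so these points are not stationary either.

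For $|u|\le4W/3$ we have $f_\omega=F_\omega-W^2S(|u|/W-1)$. Interior points outside $T_M(\omega)$ are handled by part 3 of Lemma \ref{lem:strip}. On the left and right sides, part 4 gives either $|\partial_yf_\omega|\ge1$, or a decrease at rate $1/2$ when $x$ moves into the square. In the first case the subtracted term can only increase $|\partial_yf_\omega|$.
\end{proof}

\subsection{A random itinerary}
Following \cite{BM20}, we use the unpredictable walks introduced in \cite{BPP98}. The next statement is a special case of \cite[Theorem 1.4]{HM98}, with the increments $\pm1$ relabeled as $1$ and $2$.

\begin{theorem}[H\"aggstr\"om and Mossel]\label{thm:HM}
There is a random sequence $\xi_1,\xi_2,\dots\in\{1,2\}$ such that for all $e,k\ge0$ and all $j$,
\[
\P(\xi_1+\dots+\xi_{e+k}=j\mid\xi_1,\dots,\xi_e)\le\pi(k),\qquad\text{where }\ \pi(k)=O\left(\frac{\log^2(k+2)}{k+1}\right).
\]
\end{theorem}

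Choose the lanes $\ell_i$ uniformly. In epoch $e$ choose one block uniformly, and give it $\xi_e$ crossings. These uniform choices are independent of each other and of $\xi$.

\begin{lemma}\label{lem:hit}
Fix an itinerary $\omega$ of positive probability and a point $z$. Let $\tau$ be uniform on $\{0,\dots,M-1\}$, and let $\omega'$ be a random itinerary conditioned to agree with $\omega$ in the first $\tau$ blocks. Then
\[
\P\Big(z\in\bigcup_{i>\tau}T_i(\omega')\Big)=O\left(\frac{\log^3\lambda}{M}\right).
\]
\end{lemma}

\begin{proof}
The point $z$ belongs to at most two blocks. Fix such a block $i$, in epoch $e$. Fix also $\tau<i$, and let $e'$ be the epoch of block $\tau+1$.

If block $i$ has no crossing, the position of the trough in its valley at the time of $z$ is a fixed convex combination of $\ell_{i-1}$ and $\ell_i$. One of the two weights is at least $1/2$. If $i\ge\tau+2$, both lanes are resampled. So, given the valley, the trough covers $z$ with probability at most $3/\lambda$.

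Suppose $e'=e$. If the crossing of this epoch has not yet occurred, it is uniform among at least $i-\tau$ blocks. Hence
\[
\P(z\in T_i(\omega')\mid\tau)\le\frac1{i-\tau}+\frac3\lambda ,
\]
which also holds trivially for $i=\tau+1$. These values of $\tau$ contribute $O(\log\lambda)$ in total.

Suppose $e'<e$. All traces of epoch $e$ lie in $4j\delta\le u\le(4j+11)\delta$, where $j=1+\xi_1+\dots+\xi_{e-1}$. At most three values of $j$ are compatible with $z$. The first $\tau$ blocks involve only $\xi_1,\dots,\xi_{e'}$ and variables independent of $\xi$. The position of the crossing in epoch $e$, and the lanes $\ell_{i-1},\ell_i$, are independent of those blocks and of $j$. By Theorem \ref{thm:HM},
\[
\P(z\in T_i(\omega')\mid\tau)\le3\pi(e-1-e')\cdot\frac4\lambda .
\]
Each $e'$ accounts for $\lambda$ values of $\tau$, so these contribute at most $12\sum_{k<m}\pi(k)=O(\log^3\lambda)$.
\end{proof}

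We finish by coupling two itineraries with a common prefix of random length. This idea comes from Aaronson \cite{Aar06}, and is also used in \cite{BM20,OPW27}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an algorithm finds a $c$-stationary point of each $f_\omega$ with probability at least $1/2$, using at most $q$ queries. Take $\omega$ at random. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$ over $\omega$. Count its output as one more query.

Draw $\tau$ and $\omega'$ as in Lemma \ref{lem:hit}. The triples $(\tau,\omega,\omega')$ and $(\tau,\omega',\omega)$ have the same law. Put $T=\bigcup_{i>\tau}T_i(\omega)$ and $T'=\bigcup_{i>\tau}T_i(\omega')$. By Lemma \ref{lem:fold}, a successful run on $f_\omega$ queries a point of $T$.

By part 2 of Lemma \ref{lem:strip}, $f_\omega=f_{\omega'}$ off the closed set $T\cup T'$. So the runs on these two functions make the same queries, up to and including the first query in $T\cup T'$. Success on $f_\omega$ therefore implies that the run on $f_\omega$ queries $T'$, or that the run on $f_{\omega'}$ queries $T$. These two events have the same probability. Given $\omega$, the run on $f_\omega$ queries at most $q+1$ fixed points. Lemma \ref{lem:hit} now gives
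\[
\frac12\le2(q+1)\cdot O\left(\frac{\log^3\lambda}{\lambda^3}\right),
\]
that is, $q=\Omega(\lambda^3/\log^3\lambda)$.

Finally, $z\mapsto f_\omega(Nz)/(CN^2)$ is smooth on the unit square. For $\epsilon\le c/(CN)$, its $\epsilon$-stationary points correspond to $c$-stationary points of $f_\omega$. Since $N=\Theta(\lambda^{11/2})$, we may take $\lambda=\Theta(\epsilon^{-2/11})$.
\end{proof}

\section{Discussion}\label{sec:open}
The query exponent of min-max optimization on the square lies in $[6/11,3/4]$, both for deterministic and for randomized algorithms. It is therefore strictly between those of minimization and of fixed points. We have not determined its value, and several questions remain.
\begin{enumerate}
\item Lemma \ref{lem:localize} queries a full two-dimensional net. If its cost could be reduced from $h$ to $h^{\gamma}$, with $2/3\le\gamma<1$, the balance in Section \ref{sec:informal} would give the exponent $3\gamma/(3\gamma+1)$. Can the exponent $2/3$ be reached in this way?
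\item In the lower bound the algorithm knows where all the valleys are, and only the trough is hidden. Does hiding the valleys as well give a larger exponent? Do deterministic and randomized algorithms have the same exponent?
\item Gradient flow trapping runs in logarithmic parallel depth. Our tethers and the final descent are sequential. Can a planar game be solved in polylogarithmic depth with total work $\epsilon^{-1+\Omega(1)}$?
\item The test for a drain in Lemma \ref{lem:localize} uses no queries, but we gave no efficient procedure for it. Can the running time be made comparable to the number of queries?
\end{enumerate}

\end{document}
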